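\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{step}{Step}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\cv}{\mathrm{CV}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bm}{\mathbf{m}}

\begin{document}
\title{\textbf{An elementary proof of a corrected limit theorem for conditional average treatment effects under dimension reduction}}
\author{Claude}
\date{Autonomous unpublished manuscript}
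\maketitle

\noindent\textbf{Abstract}: Huang and Yang (2020) estimate the conditional average treatment effect by smoothing imputed individual effects over cross-validated linear indices. Their main theorem gives a normal limit whose variance includes a contribution from the imputation. We show by a counterexample that the theorem is false as stated. We then prove a corrected version, with boundary trimming and explicit moment and bandwidth conditions, in which that contribution is absent. One triangle inequality reduces the result to the classical limit theorem for kernel regression. The required accuracy of the cross-validated dimensions and bases is proved as well, from moment bounds for linear and quadratic forms. No theory of U-processes and no earlier theorem on dimension reduction is used.

\medskip
\noindent\textit{Key words}: central mean subspace; cross-validation; kernel smoothing; regression imputation.

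\section{Introduction}

The conditional average treatment effect describes how the benefit of a treatment varies with covariates. When there are many covariates, it can be estimated well if it depends on only a few linear combinations of them. Huang and Yang (2020), abbreviated below as HY, reduce the dimension twice, once to impute the missing potential outcomes and once to regress the imputed effects on the covariates. Their main result, Theorem 3, is the asymptotic normality of the resulting estimator. Its proof expands the imputation error in U-processes, bounds these through Nolan and Pollard (1987), and takes the behaviour of the cross-validated bases from Huang and Chiang (2017). We know of no other proof. All our references to HY are to the arXiv version.

Regression on imputed effects has been studied in other forms, including the X-learner of K\"unzel et al.\ (2019). Kennedy (2020) compared two-stage estimators with an oracle that knows the nuisance functions, using sample splitting. Closest to our argument is Corollary 3 of Li, Zhou and Zhu (2020). For a related kernel estimator, they observed that a sufficiently fast first stage leaves the oracle limit unchanged. They took the conditioning variables as given and assumed root-$n$ consistent bases.

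In this article, we apply the oracle comparison to the estimator of HY. It shows that their variance formula is wrong, so their theorem cannot be proved as printed. Proposition \ref{prop} gives a counterexample under their own conditions. Theorem \ref{thm3} is the corrected result. It has the same rate and centring, and it allows unknown structural dimensions, cross-validated bases and use of one sample in all steps. Remark \ref{rem:scope} lists how its hypotheses differ from theirs.

The proof rests on two observations. First, the final smoother has bounded total absolute weight, so it moves by at most a constant times the largest imputation error. Second, cross-validation tolerates any uniformly small perturbation of the responses, however that perturbation depends on the data. A single lemma therefore covers all three searches for a subspace, and the imputation error is never expanded. The lemma borrows the quadratic-form analysis of cross-validation from Li (1987), with moment bounds of the type due to Whittle (1960). It also uses the orthogonality familiar from single-index models (H\"ardle, Hall and Ichimura, 1993).

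\section{Methodology}

\subsection{Preliminaries}

Let $A\in\{0,1\}$ be the treatment, $Y(0)$ and $Y(1)$ the potential outcomes, and $X\in\mathbb R^p$ the covariates. We observe $n$ independent copies $O_i$ of $O=(A,Y,X)$, where $Y=Y(A)$. Put $\pi(x)=\pr(A=1\mid X=x)$, $\mu_a(x)=\E\{Y(a)\mid X=x\}$ and $\tau=\mu_1-\mu_0$.

\begin{assumption}\label{as}
Given $X$, the treatment is independent of $\{Y(0),Y(1)\}$, and $0<\pi(X)<1$.
\end{assumption}

With $\varepsilon_a=1(A=a)\{Y-\mu_a(X)\}$, exact imputation would produce
\[
Z=(2A-1)\{Y-\mu_{1-A}(X)\}=\tau(X)+\varepsilon_1-\varepsilon_0,\qquad \E(Z\mid X)=\tau(X).
\]

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $a_n\ll b_n$ if $a_n=O(n^{-c}b_n)$ for some $c>0$. Adapting notation of Erd\H{o}s, Knowles and Yau (2013), we write $\xi_n\prec a_n$ or $\xi_n=O_\prec(a_n)$ if $\pr(|\xi_n|\le n^\epsilon a_n)\to1$ for every $\epsilon>0$. If the two sides depend on parameters, the inequality must hold for all parameter values simultaneously. Such bounds can be added and multiplied, and $\xi_n\prec a_n\ll b_n$ implies $\xi_n=o_{\mathbb P}(b_n)$.

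\subsection{Dimension reduction}

For $k\in\{0,1,\tau\}$, let the $p\times d_k$ matrix $B_k$ span the central mean subspace (Cook and Li, 2002) of $\mu_0$, $\mu_1$ or $\tau$, respectively, with $d_k\ge1$. In particular, $\tau(x)=g(B_\tau^\T x)$ for some function $g$. As in HY, a basis with $d$ columns is normalized to have the identity as its upper $d\times d$ block. The search in dimension $d$ is over a compact convex set $\cB_d$ of such matrices.

\subsection{Imputation and Estimation}

Let $K_q$ be a twice continuously differentiable kernel of order $q\ge2$ supported in $[-1,1]$, and put $\cK_h(u)=\prod_{l=1}^dK_q(u_l/h)/h$. For responses $R_j$ and inclusion indicators $W_j$, define
\begin{align}
\widehat m_B(x)&=\frac{\sum_jW_jR_j\cK_h\{B^\T(X_j-x)\}}{\sum_jW_j\cK_h\{B^\T(X_j-x)\}},\label{nw}\\
\cv(d,B,h)&=\frac1n\sum_iW_i1(X_i\in\cT)\{R_i-\widehat m_B^{-i}(X_i)\}^2,\label{cv}
\end{align}
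where $\widehat m_B^{-i}$ omits observation $i$. The criterion is minimized over $0\le d\le p$, $B\in\cB_d$ and $h\in[h_ln^{-\delta},h_un^{-\delta}]$. The pair $(q,\delta)$ may depend on $d$ and on the step. For $d=0$ the smoother is a sample mean.

Fix compact trimming sets $\cX'\subseteq\cX$. When both are the whole support of $X$, the following is the procedure of HY.

\begin{step}
For $a=0,1$, minimize (\ref{cv}) with $R=Y$, $W=1(A=a)$ and $\cT=\cX$ to obtain $(\widehat d_a,\widehat B_a)$.
\end{step}
\begin{step}
Let $\widehat\mu_a$ be the corresponding smoother (\ref{nw}) at $\widehat B_a$, with order $q_a$ and a possibly data-dependent bandwidth $h_a$ lying between two constant multiples of $n^{-1/(2q_a+\widehat d_a)}$. Set $\widehat D_i=(2A_i-1)\{Y_i-\widehat\mu_{1-A_i}(X_i)\}$.
\end{step}
\begin{step}
Minimize (\ref{cv}) with responses $\widehat D_i$, $W=1(X\in\cX)$ and $\cT=\cX'$ to obtain $(\widehat d,\widehat B)$.
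\end{step}
\begin{step}
Let $\widehat\tau(x)$ be the corresponding smoother (\ref{nw}) at $\widehat B$, with order $q_\tau$ and a deterministic bandwidth $h_\tau$.
\end{step}

\subsection{Inference}

Conditions C1--C6 and all proofs of theorems are in the Supplementary Material. Let $\lambda_k=n^{-q\delta}$, with the $(q,\delta)$ used in dimension $d_k$ in the search for $B_k$. This term is the cost of trimming, and we set $\lambda_k=0$ if the trimming is balanced in the sense of (\ref{bal}). Put
\[
r_n=n^{-q_0/(2q_0+d_0)}+n^{-q_1/(2q_1+d_1)}+\lambda_0+\lambda_1+\lambda_\tau .
\]

\begin{theorem}\label{thm1}
Under Assumption \ref{as} and C1--C5, $\pr(\widehat d_a=d_a)\to1$ and $|\widehat B_a-B_a|\prec n^{-1/2}+\lambda_a$ for $a=0,1$.
\end{theorem}

\begin{theorem}\label{thm2}
Under Assumption \ref{as} and C1--C5, $\pr(\widehat d=d_\tau)\to1$ and
\[
\max_{i:X_i\in\cX}|\widehat D_i-Z_i|\prec r_n,\qquad|\widehat B-B_\tau|\prec r_n .
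\]
\end{theorem}

\begin{theorem}\label{thm3}
Let $x\in\cX'$, and let Assumption \ref{as} and C1--C6 hold. Put $s_\tau=(nh_\tau^{d_\tau})^{-1/2}$ and suppose that
\begin{equation}\label{band}
s_\tau\ll1,\qquad h_\tau^{q_\tau+1}=o(s_\tau),\qquad r_n\ll\min(s_\tau,h_\tau).
\end{equation}
Then
\begin{equation}\label{clt}
(nh_\tau^{d_\tau})^{1/2}\{\widehat\tau(x)-\tau(x)-h_\tau^{q_\tau}\gamma(x)\}\to\mathrm N\{0,\sigma^2(x)\}
\end{equation}
in distribution, where
\[
\gamma(x)=\kappa\sum_{l=1}^{d_\tau}\frac{\partial_l^{q_\tau}(gf)(u)-g(u)\partial_l^{q_\tau}f(u)}{f(u)},\qquad
\sigma^2(x)=\Big(\int K_{q_\tau}^2\Big)^{d_\tau}\frac{\var(Z\mid B_\tau^\T X=u,X\in\cX)}{f(u)} .
\]
Here $u=B_\tau^\T x$, $\kappa=\int t^{q_\tau}K_{q_\tau}(t)\,dt/q_\tau!$ and $f(v)\,dv=\pr(B_\tau^\T X\in dv,X\in\cX)$.
\end{theorem}

\begin{remark}
HY state (\ref{clt}) with $Z+\{1-\pi(X)\}\varepsilon_1-\pi(X)\varepsilon_0$ in place of $Z$ in the variance. The extra terms come from the proof of their Lemma S1. There a sum called $J_0$ is added and subtracted, and the subtracted copy is placed in a term $J_1$ that is discarded as a degenerate U-process. That copy is linear in the errors and exactly as large as $J_0$, so the bound for degenerate processes does not apply to it. Our $\gamma$ is theirs, with $\kappa$ multiplying both terms.
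\end{remark}

\begin{remark}\label{rem:scope}
Our hypotheses differ from Conditions A1--A10 of HY in three respects.

First, we work on compact sets and trim. Their A1 and A2 require a smooth density that is bounded away from zero on its support. No density has both properties on all of $\mathbb R^d$. If smoothness is required only on the support, there is in general a boundary bias of order $h$, which their uniform rates exclude.

Second, (\ref{band}) is narrower than their A9, which asks only that $h_\tau\to0$ and $s_\tau\to0$. The second part of (\ref{band}) makes the Taylor remainder of the bias negligible. The requirement $r_n\ll s_\tau$ says that the earlier steps converge faster than the last, as their Remark 6 intends. Proposition \ref{prop}(ii) shows that it cannot be dropped. The other requirements then hold whenever $h_\tau$ is in the range A3 for which their lemmas are stated.

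Third, C1 bounds the moments and the noise variance, and C5 separates the risks of different working dimensions. HY state no such conditions. Remark \ref{rem:sep} shows that some separation is needed.
\end{remark}

\begin{remark}
The tuning conditions can be met within the ranges that HY allow. Take one $\delta<1/\max(2p+2,p+4)$ and one $q\ge1/(2\delta)$ for all searches. Then C3 holds, $\lambda_k\le n^{-1/2}$, and C5 follows from their A6, which is $q_a/d_a>q/d$. If also $q_a/d_a>q_\tau/d_\tau$, then (\ref{band}) holds for $h_\tau\asymp n^{-1/(2q_\tau+d_\tau)-\delta_\tau}$ with any sufficiently small $\delta_\tau\ge0$. This covers both the optimal rate and the undersmoothed rate that they recommend.
\end{remark}

\section{A counterexample}\label{sec:ex}

Let $p=1$. Take independent $X\sim\mathrm{Unif}[-1,1]$, $A\sim\mathrm{Bernoulli}(1/3)$ and $\eta\sim\mathrm N(0,1)$, and set
\[
Y(a)=(1+a)X+\vartheta X^8+\eta,\qquad\vartheta\in\{0,1\}.
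\]
Use $(q,\delta)=(4,1/9)$ in the searches, $q_0=q_1=8$, $h_0=h_1=n^{-1/17}$ and $q_\tau=6$. Choose even kernels whose negative parts have mass at most $1/4$; they are constructed in \S\,\ref{sec:pp}.

Conditions A1--A10 of HY hold whenever $h_\tau\to0$ and $nh_\tau\to\infty$. On the support, the density and propensity score are positive constants and the regressions are nonconstant polynomials, which gives A1, A2, A4 and A7. The bases have no free entries, so A5 and A8 impose nothing. Conditions A3, A6 and A10 read $1/16<1/9<1/5$, $8>4$ and $6>4$. In both models $\tau(x)=x$ and $\gamma(0)=0$.

\begin{proposition}\label{prop}
Let $\widehat\tau$ be the untrimmed estimator of HY, including its cross-validation steps.
\begin{enumerate}
\item[(i)] If $h_\tau=n^{-1/12}$, then $(nh_\tau)^{1/2}\widehat\tau(0)\to\mathrm N(0,2\int K_6^2)$ in distribution. The variance in Theorem 3 of HY is $19/9$ times this value.
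\item[(ii)] Let $h_\tau\to0$ and $nh_\tau\to\infty$. If $(nh_\tau)^{1/2}\widehat\tau(0)$ has a centred normal limit for both values of $\vartheta$, then $n^{-8/17}=o(s_\tau)$.
\end{enumerate}
\end{proposition}

Here $r_n=2n^{-8/17}$. Thus, for bandwidths that are powers of $n$, the condition $r_n\ll s_\tau$ is necessary in this example.

\section{Discussion}

Theorems \ref{thm1} and \ref{thm2} give rates and not limit laws for the bases, because Theorem \ref{thm3} needs nothing more. For the same reason, Theorem \ref{thm3} holds with any other consistent selectors of the dimensions and equally accurate estimators of the bases. Imputation can affect the variance if Step 2 is strongly undersmoothed. Li, Zhou and Zhu (2020) analyse that regime for their estimator and obtain inverse propensity weights. We have not treated it. Nor have we studied the bootstrap of HY, which does not use their variance formula and is not refuted by Proposition \ref{prop}(i).

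\section*{References}
\begingroup\small\parindent0pt\parskip3pt
Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 19--42.

Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. \emph{Ann. Statist.} 30, 455--474.

Erd\H{o}s, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. \emph{Ann. Henri Poincar\'e} 14, 1837--1926.

H\"ardle, W., Hall, P. and Ichimura, H. (1993). Optimal smoothing in single-index models. \emph{Ann. Statist.} 21, 157--178.

Huang, M.-Y. and Chiang, C.-T. (2017). An effective semiparametric estimation approach for the sufficient dimension reduction model. \emph{J. Amer. Statist. Assoc.} 112, 1296--1310.

Huang, M.-Y. and Yang, S. (2020). Robust inference of conditional average treatment effects using dimension reduction. arXiv:2008.13137. Journal version: \emph{Statist. Sinica} 32 (2022), 547--567.

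Kennedy, E. H. (2020). Towards optimal doubly robust estimation of heterogeneous causal effects. arXiv:2004.14497.

K\"unzel, S. R., Sekhon, J. S., Bickel, P. J. and Yu, B. (2019). Metalearners for estimating heterogeneous treatment effects using machine learning. \emph{Proc. Natl. Acad. Sci.} 116, 4156--4165.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. \emph{Ann. Statist.} 15, 958--975.

Li, L., Zhou, N. and Zhu, L. (2020). Outcome regression-based estimation of conditional average treatment effect. arXiv:2009.10482.

Nolan, D. and Pollard, D. (1987). U-processes: rates of convergence. \emph{Ann. Statist.} 15, 780--799.

Rosenthal, H. P. (1970). On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. \emph{Israel J. Math.} 8, 273--303.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. \emph{Theory Probab. Appl.} 5, 302--305.
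\par\endgroup

\newpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{remark}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theremark}{S\arabic{remark}}
\begin{center}\Large\textbf{Supplementary material}\end{center}

\section{Additional Notation and Regularity Conditions}

We treat three regression problems together:
\[
(R,W,\cT,m)=\begin{cases}(Y,\ 1(A=k),\ \cX,\ \mu_k),&k=0,1,\\ (Z,\ 1(X\in\cX),\ \cX',\ \tau),&k=\tau.\end{cases}
\]
In each, put $J=W1(X\in\cT)$ and $e_i=W_i\{R_i-m(X_i)\}$, and let $\cF$ be generated by all the $(X_i,W_i)$. Given $\cF$, the entries of $e=(e_1,\dots,e_n)^\T$ are independent and centred. Define
\[
f(u;B)\,du=\pr(W=1,B^\T X\in du),\quad g(u;B)=\E(R\mid W=1,B^\T X=u),\quad m_B(x)=g(B^\T x;B),
\]
so that $m_{B_k}=m$. For a smoother of dimension $d$, order $q$ and bandwidth $h$, write
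\[
s=(nh^d)^{-1/2},\qquad\rho=h^q+s,\qquad\rho'=h^q+s/h .
\]
Let $s_d$ and $\rho_d$ be the values at $h=n^{-\delta}$ in working dimension $d$, with $s_0=\rho_0=n^{-1/2}$. The letters $c$ and $C$ denote positive constants, $\Pn$ is the sample average, and ``whp'' means with probability tending to one. The following conditions apply to each problem and each working dimension.

\begin{itemize}
\item[C1] $X$ is bounded, $\E(|Y|^r\mid X,A)\le C_r$ for every $r\ge1$, and $\var(Y\mid X,A)\ge c$.
\item[C2] In a neighbourhood of $\{(B^\T x,B):x\in\cT,B\in\cB_d\}$, $f$ is positive, and $f$ and $g$ have continuous partial derivatives up to total order $q+1$, at most two of them in $B$. Here $q$ is the largest order used for the problem in dimension $d$.
\item[C3] In the searches, $q>\max(d/2+1,2)$ and $1/(4q)<\delta<1/\max(2d+2,d+4)$.
\item[C4] $B_k\in\cB_{d_k}$. For $B\in\cB_d$, $\E[J\{m_B(X)-m(X)\}^2]$ is at least $c$ if $d<d_k$, and at least $c|B-B_k|^2$ if $d=d_k$.
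\item[C5] $\rho_{d_k}\ll s_d$ for $d>d_k$. In problem $\tau$, also $r_n=O(\rho_{d_\tau})$.
\item[C6] $\var(Z\mid B_\tau^\T X=u,X\in\cX)$ is continuous at $u=B_\tau^\T x$.
\end{itemize}

Condition C2 is the local form of A1--A2 of HY. It holds, for example, if $X$ has a smooth positive density on a ball, $\pi$, $\mu_0$ and $\mu_1$ are smooth, and $\cX$ and $\cX'$ are successively smaller concentric balls. Condition C4 is what their identifiability and nonsingularity conditions give on a compact set, by Taylor's theorem. Condition C3 is their A3. Since $\rho\rho'\le h^{2q}+2h^{q-1}s+s^2/h$, it implies for $d\ge1$ that
\begin{equation}\label{rates}
\rho'\le\rho/h\ll1,\qquad\rho^2\le\rho\rho'\ll n^{-1/2},\qquad h^{-d}\ll n^{1/2}.
\end{equation}

Let $\dot m(x)$ be the gradient of $m_B(x)$ in the free entries of $B$, at $B_k$. The trimming is \emph{balanced} if
\begin{equation}\label{bal}
\E\{J\dot m(X)\mid B_k^\T X\}=0 .
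\end{equation}
We do not assume (\ref{bal}). It would be automatic if $J=W$: differentiate the identity $\E[W\{m_B(X)-m(X)\}\varphi(B^\T X)]=0$ at $B_k$, for smooth $\varphi$.

\section{Preliminary Lemmas}

Consider random quantities indexed by $\theta$ in a subset of a fixed Euclidean ball. Call the family \emph{tame} if whp it is bounded by $n^C$ and Lipschitz in $\theta$ with constant $n^C$. Tameness is preserved by sums of polynomially many terms, by finite products, and by division by tame quantities that are at least $n^{-C}$. The families to which we apply the next lemma are built in this way from kernels, regression functions, responses and their expectations. They are tame because $\max_i|R_i|\prec1$, by C1 and Markov's inequality. Let $\|\cdot\|_r$ denote the $L^r$ norm.

\begin{lemma}\label{L1}
Assume C1. The following bounds hold uniformly over tame families, provided the hypotheses hold for all $r\ge2$ with constants free of $n$ and $\theta$.
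\begin{enumerate}
\item[(a)] If $\E|\psi(O)|^r\le C_rv_n$ and $nv_n\ge1$, then $\Pn\psi-\E\psi\prec(v_n/n)^{1/2}$.
\item[(b)] If the vector $w$ and the matrix $M$ are $\cF$-measurable, then
\[
w^\T e\prec1+|w|,\qquad e^\T Me-\E(e^\T Me\mid\cF)\prec1+|M|,\qquad|Me|\prec1+|M| .
\]
\item[(c)] If $H_{ij}=H(O_i,O_j)$ satisfies $\|H_{12}\|_r\le C_rn^{1/2}$ and $\|\E(H_{12}\mid O_l)\|_r\le C_r$ for $l=1,2$, then $n^{-2}\sum_{i\ne j}(H_{ij}-\E H_{12})\prec n^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to bound every moment of the ratio of the two sides at each fixed $\theta$. Indeed, Markov's inequality with a large exponent then bounds the ratio by $n^\epsilon$ on any grid of polynomial size, whp. Tameness extends the bound from a sufficiently fine grid to all $\theta$.

Part (a) follows from the inequality of Rosenthal (1970): for independent centred $\xi_i$,
$\E|\sum\xi_i|^r\le C_r\{(\sum\E\xi_i^2)^{r/2}+\sum\E|\xi_i|^r\}$.
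For the other parts we use
\begin{equation}\label{burk}
\Big\|\sum_i\xi_i\Big\|_r^2\le C_r\sum_i\|\xi_i\|_r^2,\qquad
\Big\|\sum_{i\ne j}\xi_{ij}\Big\|_r^2\le C_r\sum_{i\ne j}\|\xi_{ij}\|_r^2 .
\end{equation}
The first inequality holds for martingale differences, by the square-function inequality of Burkholder (1973) and Minkowski's inequality. In the second, $\xi_{ij}$ is a function of the $i$th and $j$th of $n$ independent variables and is centred given either one. To obtain it, apply the first to the outer and then the inner sum of $\sum_j\sum_{i<j}(\xi_{ij}+\xi_{ji})$.

Given $\cF$, (\ref{burk}) yields the first two bounds in (b), with the diagonal of $M$ treated separately. The third follows from the second applied to $M^\T M$, whose trace and norm are at most $|M|^2$. For (c), write $H_{ij}-\E H_{12}$ as the sum of its two conditional expectations and a remainder $\xi_{ij}$. By (\ref{burk}), these contribute $O(n^{-1/2})$ and $O(n^{-1}\|H_{12}\|_r)$ in $L^r$.
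\end{proof}

The next lemma collects the usual uniform rates. Put $\widehat f_B(x)=\Pn[W\cK_h\{B^\T(X-x)\}]$.

\begin{lemma}\label{L2}
Assume C1--C2, and let $h$ range over $[ch_n,Ch_n]$, where $h_n\to0$ and $s\ll1$. Uniformly in $x\in\cT$, $B\in\cB_d$ and $h$,
\[
\widehat f_B(x)-f(B^\T x;B)\prec\rho,\qquad\widehat m_B(x)-m_B(x)\prec\rho,\qquad\partial_B\{\widehat m_B(x)-m_B(x)\}\prec\rho' .
\]
Moreover, whp $\widehat f_B(x)\ge c$, and at most $Cnh^d$ indices $j$ have $W_j=1$ and $B^\T(X_j-x)\in[-2h,2h]^d$. All this remains true with $m(X)$ in place of $R$, and at $x=X_i\in\cT$ with observation $i$ omitted.
\end{lemma}

\begin{proof}
Let $G$ be Lipschitz with compact support, and let $\xi$ have bounded moments given $(X,W)$. Lemma \ref{L1}(a) with $v_n=h_n^d$ gives
\begin{equation}\label{fluc}
(\Pn-\E)\big[W\xi h^{-d}G\{B^\T(X-x)/h\}\big]\prec s .
\end{equation}
The expectation here is $O(1)$. Taking $\xi=1$ and $G\ge1_{[-2,2]^d}$ gives the count.

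By (\ref{fluc}), the numerator and denominator of (\ref{nw}), divided by $n$, are within $O_\prec(s)$ of their means. Their derivatives in $B$ have the same form with an extra factor $1/h$, so they are within $O_\prec(s/h)$ of their means. The undifferentiated means are $\int\cK_1(t)\Phi(B^\T x+ht;B)\,dt$, with $\Phi=gf$ and $\Phi=f$. By Taylor's theorem these equal $\Phi(B^\T x;B)+O(h^q)$, and the same is true after differentiating in $B$ under the integral. Hence $\widehat f_B\ge c$ whp, and the quotient rule gives the stated rates.

Replacing $R$ by $m(X)$ changes none of the means. At $x=X_i$, the omitted terms are $O_\prec(s^2)$ and do not depend on $B$.
\end{proof}

The last lemma treats cross-validation with perturbed responses.

\begin{lemma}\label{L3}
Assume C1--C5 and fix $k$. Let $\zeta_1,\dots,\zeta_n$ be arbitrary random variables with $\max_iW_i|\zeta_i|\prec z$, where $n^{-1/2}\le z=O(\rho_{d_k})$. Let $(\widetilde d,\widetilde B,\widetilde h)$ minimize (\ref{cv}) for the responses $R_i+\zeta_i$. Then $\widetilde d=d_k$ whp, and $|\widetilde B-B_k|\prec z+\lambda_k$.
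\end{lemma}

\begin{proof}
Set $\zeta_i=0$ when $W_i=0$, and put $\bm_i=W_im(X_i)$ and $y=\bm+e+\zeta$. Write $\langle v,w\rangle=v^\T w/n$ and $\|v\|^2=\langle v,v\rangle$, and let $J$ also denote $\mathrm{diag}(J_1,\dots,J_n)$. Let $S=S(d,B,h)$ be the matrix whose $i$th row holds the weights of $\widehat m_B^{-i}(X_i)$ if $J_i=1$, and is zero otherwise. Then $S$ has zero diagonal and $\cv=\|(J-S)y\|^2$.

We work on the $\cF$-measurable event, of probability tending to one, on which $\sum J_i\ge cn$ and the lower bound and count in Lemma \ref{L2} hold. There $|S_{ij}|\le Cs^2$, and each row has at most $Cs^{-2}$ nonzero entries. So does each column, since $S_{ij}S_{i'j}\ne0$ forces $B^\T(X_i-X_{i'})\in[-2h,2h]^d$. The absolute row and column sums are therefore bounded, and hence so is the operator norm. Each row with $J_i=1$ sums to one, so by Cauchy--Schwarz its sum of squares is at least $cs^2$. Thus
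\begin{equation}\label{Sb}
\|S\|_{\mathrm{op}}\le C,\qquad|S|^2\asymp ns^2 .
\end{equation}
These bounds also hold for $d=0$.

\emph{The dimension.} Put $b=(S-J)\bm$ and $v=b+Se+S\zeta$. Minimizing $\cv$ is the same as minimizing
\[
Q=\cv-\|J(e+\zeta)\|^2=\|v\|^2-2\langle e+\zeta,v\rangle .
\]
Expanding gives
\begin{align*}
Q={}&\|b\|^2+2\langle S^\T b-b,e\rangle+\langle e,(S^\T S-2S)e\rangle\\
&+2\langle b+Se,S\zeta\rangle+\|S\zeta\|^2-2\langle S^\T e,\zeta\rangle-2\langle\zeta,v\rangle .
\end{align*}
Apply Lemma \ref{L1}(b) and (\ref{Sb}) to the first line. To the second apply Cauchy--Schwarz, with $\|Se\|+\|S^\T e\|\prec s$ from the same lemma. This gives
\begin{equation}\label{Q}
Q=\|b\|^2+V+O_\prec\{z(\|b\|+s+z)\},\qquad V=\frac1n\sum_{i,j}S_{ij}^2\var(e_j\mid\cF)\asymp s^2 .
\end{equation}
By Lemma \ref{L2}, $b_i=J_i\{m_B(X_i)-m(X_i)\}+O_\prec(\rho)$. Hence $Q\prec\rho_{d_k}^2$ at $(d_k,B_k)$. If $d<d_k$, then $\|b\|\ge c$ uniformly whp, by C4 and Lemma \ref{L1}(a). If $d>d_k$, then $\rho_{d_k}\ll s$ by C5. In both cases $\|b\|+s\ge n^c\rho_{d_k}$, so the remainder in (\ref{Q}) is negligible and $Q\ge n^c\rho_{d_k}^2$ uniformly whp. Therefore $\widetilde d=d_k$ whp.

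\emph{The basis.} Let $d=d_k$ and $\beta=|B-B_k|$. We need only consider $\beta\ge1/n$. From now on $S$ and $b$ are evaluated at $(B_k,h)$, and
\[
T=\{S(d,B,h)-S\}/\beta,\qquad\Delta=b+Se,\qquad\phi=(m_B-m)/\beta .
\]
At $(B,h)=(\widetilde B,\widetilde h)$ we have $\|(J-S)y-\beta Ty\|^2\le\|(J-S)y\|^2$, that is,
\begin{equation}\label{basic}
\tfrac12\beta\|Ty\|^2\le\langle Ty,(J-S)\zeta\rangle+\langle Ty,e\rangle-\langle Ty,\Delta\rangle .
\end{equation}
We bound each term uniformly in $(B,h)$.

By the quotient rule and the count, the weights have derivatives in $B$ of size at most $Cs^2/h$. So $|T_{ij}|\le Cs^2/h$, with at most $Cs^{-2}$ nonzero entries in each row. It follows that $|T|\le Cn^{1/2}s/h\le Cn^{1/2}$ and $(T\zeta)_i\prec z/h$. Integrating the derivative bound of Lemma \ref{L2} from $B_k$ to $B$ gives
\begin{equation}\label{Ty}
(T\bm)_i=J_i\phi(X_i)+O_\prec(\rho'),\qquad(Ty)_i=J_i\phi(X_i)+O_\prec(\rho'+z/h).
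\end{equation}
Here $\rho'+z/h\ll1$ by (\ref{rates}), and $\phi$ is bounded on $\cT$. By C4 and Lemma \ref{L1}(a), whp $c\le\|Ty\|\le C$ and $\|T\bm\|\le C$.

The first term on the right of (\ref{basic}) is now $O_\prec(z)$ by Cauchy--Schwarz. Since $T$ has zero diagonal, Lemma \ref{L1}(b) bounds the second:
\[
\langle Ty,e\rangle=\langle T\bm,e\rangle+\langle Te,e\rangle+\langle\zeta,T^\T e\rangle\prec n^{-1/2}+n^{-1/2}+z .
\]
For the third, Lemma \ref{L2} gives $\Delta_i=J_i\{\widehat m_{B_k}^{-i}(X_i)-m(X_i)\}\prec\rho$. Also $\phi=\nu^\T\dot m+O(\beta)$ for a unit vector $\nu$. By (\ref{Ty}) and (\ref{rates}),
\[
\langle Ty,\Delta\rangle=\nu^\T\Gamma+O_\prec(\beta\rho+z),\qquad\Gamma=\frac1n\sum_iJ_i\dot m(X_i)\Delta_i .
\]
Put $U=B_k^\T X$. Replacing the denominator of $\Delta_i$ by $f(U_i;B_k)$ changes $\Delta_i$ by $O_\prec(\rho^2)$, so
\[
\Gamma=\frac1{n^2}\sum_{i\ne j}H_{ij}+O_\prec(\rho^2),\qquad H_{ij}=\frac{J_i\dot m(X_i)}{f(U_i;B_k)}W_j\{R_j-m(X_i)\}\cK_h(U_j-U_i).
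\]
We have $\|H_{12}\|_r\le C_rh^{-d}$ and $|\E(H_{12}\mid O_2)|\le C(1+|R_2|)$. Further, $\E(H_{12}\mid O_1)$ equals $J_1\dot m(X_1)$ times a function of $U_1$ of size $O(h^q)$. Thus $\E H_{12}=O(h^q)$, and $\E H_{12}=0$ under (\ref{bal}). Lemma \ref{L1}(c) and (\ref{rates}) give $\Gamma\prec n^{-1/2}+\lambda_k$.

Substitution in (\ref{basic}) yields $\beta\prec z+\lambda_k+\beta\rho$. The last term is absorbed on the left because $\rho\ll1$.
\end{proof}

\begin{remark}\label{rem:sep}
Since $q$ may vary with $d$, Condition C3 alone permits $\rho_p\ll s_{d_k}$ with $d_k<p$. In that case (\ref{Q}), with $\zeta=0$, shows that cross-validation prefers dimension $p$ to $d_k$ whp. The first part of C5 therefore cannot simply be omitted.
\end{remark}

\section{Proofs of Theorems 1--3 and Proposition 1}

\subsection{Proof of Theorems \ref{thm1} and \ref{thm2}}

\begin{proof}
Theorem \ref{thm1} is Lemma \ref{L3} for $k=a$, with $\zeta=0$ and $z=n^{-1/2}$. Lemma \ref{L2} is uniform in the basis and bandwidth, and $m_B$ is Lipschitz in $B$. Hence
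\[
\sup_{x\in\cX}|\widehat\mu_a(x)-\mu_a(x)|\prec n^{-q_a/(2q_a+d_a)}+|\widehat B_a-B_a|\prec r_n .
\]
This bounds $\widehat D_i-Z_i$ for $X_i\in\cX$. Now apply Lemma \ref{L3} for $k=\tau$, with $\zeta_i=\widehat D_i-Z_i$ and $z=r_n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

\begin{proof}
Drop the subscript $\tau$ from $d$, $q$, $h$ and $s$, and work on the event $\widehat d=d$. Let $\widehat m_B$ be the smoother of Step 4 applied to the $Z_i$. By Lemma \ref{L2}, whp its absolute weights sum to at most $C$ for every $B$, and $\partial_B\widehat m_B(x)\prec1+s/h$. Theorem \ref{thm2} and (\ref{band}) give
\begin{align*}
|\widehat\tau(x)-\widehat m_{B_\tau}(x)|&\le C\max_{i:X_i\in\cX}|\widehat D_i-Z_i|+|\widehat B-B_\tau|\sup_B|\partial_B\widehat m_B(x)|\\
&\prec r_n(1+s/h)\ll s .
\end{align*}

It remains to treat an ordinary kernel regression with independent observations:
\[
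\widehat m_{B_\tau}(x)-\tau(x)=\frac{\Pn\psi}{\widehat f_{B_\tau}(x)},\qquad\psi=W\{Z-g(u)\}\cK_h(B_\tau^\T X-u).
\]
Among the moments of the product kernel of degrees $1$ to $q$, only the pure $q$th powers are nonzero. Taylor's theorem therefore gives $\E\psi=h^qf(u)\gamma(x)+O(h^{q+1})$. By C6, $h^d\var(\psi)\to f(u)^2\sigma^2(x)$. By C1, $\E\psi^4=O(h^{-3d})$, so the fourth-moment Lyapunov ratio is $O(s^2)$. Consequently $(\Pn\psi-\E\psi)/s\to\mathrm N\{0,f(u)^2\sigma^2(x)\}$. Finally, Chebyshev's inequality gives $\widehat f_{B_\tau}(x)=f(u)+O_{\mathbb P}(h^q+s)$, so that $\E\psi/\widehat f_{B_\tau}(x)=h^q\gamma(x)+o_{\mathbb P}(s)$ by (\ref{band}). Slutsky's lemma yields (\ref{clt}).
\end{proof}

\subsection{Proof of Proposition \ref{prop}}\label{sec:pp}

\begin{proof}
We first construct the kernels. For $L>1$, the map $K(t)\mapsto\{L^jK(t)-K(t/L)/L\}/(L^j-1)$ multiplies the $i$th moment by $(L^j-L^i)/(L^j-1)$. For large $L$ it changes $K$ arbitrarily little in $L^1$. Start with a smooth, even, compactly supported probability density, apply the map for $j=2,4,\dots,q-2$, and rescale the support. The result has order $q$, and its negative part has mass at most $1/4$.

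Next we show that all three untrimmed searches select $d=1$ whp. The bound (\ref{fluc}) and the count use only a bounded density, so they hold for all $x\in[-1,1]$. At least one half of each window lies in $[-1,1]$, so the kernel mass inside the support is at least $1/2-1/4$. Thus whp the denominators are bounded below and the absolute weights have bounded sums. Since $m$ is Lipschitz, $\widehat m-m\prec h+s$ on $[-1,1]$, with or without an omitted observation. In particular, $\max_i|\widehat D_i-Z_i|\to0$ in probability. Each criterion therefore converges in probability to $\E e_1^2$ for $d=1$, uniformly in $h$. For $d=0$ it converges to the larger value $\E e_1^2+\E(W)\var\{m(X)\}$.

(i) The trimmed procedure with $\cX=[-1/2,1/2]$ and $\cX'=[-1/4,1/4]$ satisfies C1--C6. Here $\lambda_k=0$ because the bases have no free entries, $r_n=2n^{-8/17}$ and $\rho_1\asymp n^{-4/9}$. Since $s_\tau=n^{-11/24}$, (\ref{band}) holds. When both procedures select dimension one throughout and $h_\tau\le1/2$, they give the same value at $x=0$. As $\var(Z\mid X)=1$ and $f(0)=1/2$, Theorem \ref{thm3} gives the stated limit. In place of $\var(Z\mid X)$, the formula of HY has
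\[
\var\Big(\frac53\varepsilon_1-\frac43\varepsilon_0\Bigm|X\Big)=\frac{25}9\cdot\frac13+\frac{16}9\cdot\frac23=\frac{19}9 .
\]

(ii) Generate both models from the same $(X_i,A_i,\eta_i)$. Let $\omega_i$ be the weights of Step 4 at $x=0$. Let $\widehat\varphi_a$ be the smoother of Step 2 in arm $a$, applied to $\varphi(X)=X^8$. Whp all selected dimensions are one, and then the two estimates differ by
\[
\Lambda_n=\sum_i\omega_i(1-2A_i)\{\widehat\varphi_{1-A_i}(X_i)-\varphi(X_i)\}.
\]
Put $h=n^{-1/17}$ and $\kappa_8=\int t^8K_8(t)\,dt\ne0$. For $|x|\le1/2$, the variable $1(A=a)\{\varphi(X)-\varphi(x)\}\cK_h(X-x)$ is bounded, vanishes unless $|X-x|\le h$, and has mean $\pr(A=a)\kappa_8h^8/2$. By Lemma \ref{L1}(a), its sample average fluctuates by $O_\prec\{(h/n)^{1/2}\}$, and $(h/n)^{1/2}\ll h^8$. The denominator of $\widehat\varphi_a$ tends uniformly to $\pr(A=a)/2$. Hence $\widehat\varphi_a-\varphi=\{\kappa_8+o_{\mathbb P}(1)\}h^8$ uniformly on $[-1/2,1/2]$.

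By Chebyshev's inequality, $\sum_i|\omega_i|=O_{\mathbb P}(1)$ and $\sum_i\omega_i(1-2A_i)\to1/3$ in probability. Therefore $\Lambda_n=\{\kappa_8/3+o_{\mathbb P}(1)\}n^{-8/17}$. Suppose that $n^{-8/17}/s_\tau$ has a subsequential limit in $(0,\infty]$. If the limit is infinite, the two normalized estimators cannot both be tight. If it is finite, their limit laws differ by a nonzero shift and cannot both be centred. Hence $n^{-8/17}=o(s_\tau)$.
\end{proof}

\end{document}
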